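# ε-global minimization by Augmented Lagrangian methods with exactly one limit point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Floudas and Martínez proved that the limit points of a safeguarded Augmented Lagrangian method with approximately global subproblem solutions are ε-global minimizers. Their theorem does not say that a limit point exists or that it is unique. Both properties are obtained here for ε > 0 and merely continuous data. If the problem is feasible and the lower-level set is compact, a rule for choosing among the admissible subproblem solutions makes the whole sequence converge. A variant satisfies an explicit bound on the number of oscillations. If the lower-level set is closed and unbounded and the optimal value is finite, an extended method reports a sequence with exactly one limit point, which is an ε-global minimizer. Three limitations are proved for deterministic methods that know the problem only through Augmented Lagrangian subproblems: the oscillation bound is optimal up to a factor depending on the dimension, convergence cannot be guaranteed for ε = 0, and boundedness cannot be guaranteed on $\mathbb R^n$.

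**Key words:** deterministic global optimization, Augmented Lagrangians, convergence of iterates, branch and bound, unbounded domains.

## 1 Introduction

Augmented Lagrangian methods reduce a nonlinear program to a sequence of subproblems with easy, or lower-level, constraints [2, 6]. Birgin, Floudas and Martínez [5] solved these subproblems globally, with tolerances $\varepsilon_k\to\varepsilon$. Their main result, Theorem 2 of [5], concerns continuous problems that have a global minimizer. It assumes that the iterates are well defined and have a limit point, and it concludes that each limit point is an ε-global minimizer.

This theory has been extended in several directions. Finite termination and infeasible problems were treated in [7]. Unbounded multipliers were admitted in [16, 19], and [19] also studies objective values along sequences that do not converge. The recent Theorem 3.5 of [4] allows the multiplier safeguards to grow. Dolgopolik [10] analyzed a general model method and showed that its iterates can be bounded only if the duality gap is zero. None of these works guarantees that the iterates converge on every continuous problem.

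The convergence results for whole sequences that we know require more structure, such as a unique minimizer, second-order conditions [11], or semialgebraic data [9]. The last two give local or stationary solutions. Uniqueness can also be produced with probability one by a random linear perturbation of the objective, after which one must let $\varepsilon_k\to0$.

We show that, for $\varepsilon>0$, continuity suffices. On a feasible problem with a compact lower-level set, the method of [5] converges if its iterates are selected by a depth-first search that resumes where the previous search stopped (Theorem 1). The acceptance test, the penalty rule, and the freedom in choosing multipliers and variable lower-level constraints are all retained. With a different acceptance test we also bound the number of oscillations, independently of the moduli of continuity of the data (Theorem 2). For compact subanalytic problems and geometrically increasing penalties, the same search converges to an exact minimizer (Theorem 3).

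We then drop compactness, and assume no known bound on a solution. For $\varepsilon>0$ and a finite optimal value, we obtain a well-defined sequence with exactly one limit point, an ε-global minimizer (Theorem 4). Thus attainment of the minimum, solvability of the subproblems on the whole set, and existence of a limit point are no longer hypotheses. If the minimum is attained, this sequence converges when the duality gap is zero, and also for every semialgebraic problem, even with an infinite gap. For $\varepsilon=0$ and an attained minimum, we obtain a sequence that has limit points, all of them global minimizers (Theorem 5). Theorem 6 shows that the main restrictions in these statements are unavoidable for deterministic methods in a subproblem oracle model, even for $C^\infty$ data.

Several tools are borrowed. Lemma 1 is essentially the argument of [5]. Depth-first branch and bound is classical [13], and the counting of oscillations follows [15]. The convergence mechanism and the reporting tests of Section 4 adapt two devices of computability theory: approximation of the leftmost path of a tree, and guessing a "for all, there exists" statement by confirming it infinitely often [18]. The lower bounds use a resisting oracle in the sense of [17].

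The algorithm is stated in Section 2 and analyzed in Section 3. Section 4 treats unbounded sets, Section 5 contains the lower bounds, and Section 6 closes the paper.

**Notation.** We use $\|\cdot\|$ for the Euclidean norm and $v_+$ for the componentwise positive part. For $\varepsilon>0$, $\lceil a\rceil_\varepsilon$ is the least integer multiple of $\varepsilon/2$ that is at least $a$. Given a sequence $\{x^k\}$ and $\delta>0$, its *number of δ-oscillations* $N_\delta$ is the supremum of those $N$ for which there are indices
$$k_1<l_1\le k_2<l_2\le\dots\le k_N<l_N\quad\text{with}\quad\|x^{k_i}-x^{l_i}\|>\delta\ \text{ for all } i.$$
By the Cauchy criterion, the sequence converges if and only if $N_\delta<\infty$ for all $\delta>0$.

## 2 The overall algorithm

Consider the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$
with continuous $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and a nonempty closed set $\Omega$. Its optimal value is $f^*$, with $f^*=+\infty$ if it is infeasible. An *ε-global minimizer* is a feasible point with $f(x)\le f^*+\varepsilon$. Infeasibility is measured by $\psi(x)=\|(h(x),g(x)_+)\|$.

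For $\rho>0$ and $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$, put
$$W(x)=\big(h(x),\max\{g(x),-\mu/\rho\}\big),\qquad L_\rho(x,y)=f(x)+y^TW(x)+\frac\rho2\|W(x)\|^2. \tag{2}$$
This is the Powell–Hestenes–Rockafellar function used in [5] (see also [12, 14]), minus the constant $\|y\|^2/(2\rho)$. The constant does not affect the subproblems.

A constraint with $g_i(x)\le0$ contributes a nonpositive amount to (2). If $g_i(x)>0$, the corresponding component of $W$ equals $g_i(x)$. Hence $\psi\le\|W\|$ and
$$f-\|y\|\,\|W\|+\frac\rho2\|W\|^2\ \le\ L_\rho(\cdot,y)\ \le\ f+\|y\|\psi+\frac\rho2\psi^2. \tag{3}$$
In particular, $L_\rho(x,y)\le f(x)$ at feasible points.

**Assumption 1.** In Sections 2 and 3, $\Omega$ is contained in a closed cube $Q$ of diameter $D$.

If (1) is feasible, we fix a global minimizer $z$. As in [5], iteration $k$ may use any closed set $P_k$ that contains $z$. If (1) is not known to be feasible, we take $P_k=\mathbb R^n$. Write $L_k$ and $W_k$ for the functions (2) with parameters $\rho_k,y^k$, and let
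$$\ell_k=\min\{L_k(x):x\in\Omega\cap P_k\}.$$
By (3), $\ell_k\le f^*$. The method of [5] accepts any $x^k\in\Omega\cap P_k$ such that
$$L_k(x^k)\le\ell_k+\varepsilon_k. \tag{4}$$

Halving all sides of a cube gives its $2^n$ closed *children*. A *box of depth $d$* is a cube obtained from $Q$ by $d$ such divisions.

**Assumption 2.** For every $k$ and every box $B$, a bounding procedure returns $\beta_k(B)\in\mathbb R\cup\{+\infty\}$ with $\beta_k(B)\le L_k$ on $B\cap\Omega\cap P_k$. If $\beta_k(B)$ is finite, it also returns a point $x_k(B)\in B\cap\Omega\cap P_k$. For fixed $k$, the gap $L_k(x_k(B))-\beta_k(B)$ tends to zero uniformly over these boxes as their depth tends to infinity.

This assumption does not restrict the data. It is met by solving the subproblem on $B$ with tolerance $\operatorname{diam}B$. For twice continuously differentiable data and a polytope $\Omega\cap P_k$, one can instead minimize an αBB underestimator [1, 5], whose gap is $O((\operatorname{diam}B)^2)$.

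**Algorithm 2.1**

Choose $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, a safeguarding box $\mathcal Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, and $y^1\in\mathcal Y$. Let $S$ be the list whose only element is $Q$, and set $k=1$.

**Step 1.** Choose $P_k$ and obtain $x^k$ from Algorithm 2.2.

**Step 2.** Set $\rho_{k+1}=\rho_k$ if $k=1$ or $\|W_k(x^k)\|_\infty\le\tau\|W_{k-1}(x^{k-1})\|_\infty$. In the other case, set $\rho_{k+1}=\gamma\rho_k$.

**Step 3.** Choose any $y^{k+1}\in\mathcal Y$, increase $k$ by one, and return to Step 1.

Steps 2 and 3 are those of [5]. The next algorithm uses a level $t$ and a slack $\sigma>0$. These numbers and the list $S$ are kept from one call to the next.

**Algorithm 2.2: resumed search**

**Step 1.** *Restart.* If $S$ is empty, put $Q$ in $S$ and update $t$ or $\sigma$ according to the rule in use.

**Step 2.** *Discarding.* Remove the first box $B$ from $S$. If $\beta_k(B)>t$, go to Step 1.

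**Step 3.** *Splitting.* Put the children of $B$ at the front of $S$.

**Step 4.** *Acceptance.* If $L_k(x_k(B))\le t+\sigma$, return $x^k=x_k(B)$. If not, go to Step 1.

For $\varepsilon>0$ we consider two rules.

**Rule A.** At the beginning of call $k$, set $t$ to an integer multiple of $\varepsilon/4$ in $[\ell_k,\ell_k+\varepsilon/2]$. Before the first call set $\sigma=\varepsilon/2$. Each restart halves $\sigma$.

**Rule B.** A real number $b\le f^*$ is given. Before the first call set $t=\lceil b\rceil_\varepsilon$ and $\sigma=\varepsilon/2$. Each restart increases $t$ by $\varepsilon/2$.

**Remarks.**

1. The level in Rule A is found by solving the subproblem with tolerance $\varepsilon/4$ and rounding the value up. The accepted point satisfies (4) with $\varepsilon_k=\varepsilon$. So Rule A defines a particular case of the method of [5].

2. Rule B need not satisfy (4). It compares $L_k(x^k)$ with a lower bound on $f^*$ accumulated over all iterations. Any lower bound for $f$ on $\Omega$ can serve as $b$.

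## 3 Convergence of the whole sequence

Let $Y=\max\{\|y\|:y\in\mathcal Y\}$. The first lemma does not depend on how Step 1 of Algorithm 2.1 is performed.

**Lemma 1.** *Let $x^k\in\Omega$ and $y^k\in\mathcal Y$. Suppose that $\{\rho_k\}$ obeys Step 2 of Algorithm 2.1 or tends to infinity.*

*(a) If $a=\limsup L_k(x^k)<\infty$, then every limit point $x^*$ is feasible and satisfies $f(x^*)\le a$. Moreover, $\liminf L_k(x^k)\ge f^*$.*

*(b) If (1) is infeasible, then $L_k(x^k)\to\infty$.*

*Proof.* Put $w_k=\|W_k(x^k)\|$. If $\{\rho_k\}$ is bounded, the test in Step 2 holds for all large $k$, so $w_k\to0$. Otherwise $\rho_k\to\infty$. By (3),
$$L_k(x^k)\ge\min_\Omega f+w_k\Big(\frac{\rho_kw_k}2-Y\Big). \tag{5}$$

Under the hypothesis of (a), (5) forces $w_k\to0$ in the second case too. Since $\psi(x^k)\le w_k$, the limit points are feasible. Compactness then gives $\liminf f(x^k)\ge f^*$. The two inequalities in (a) follow from $f(x^k)\le L_k(x^k)+Yw_k$.

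In case (b), $w_k\ge\min_\Omega\psi>0$. Hence $\rho_k\to\infty$, and (5) gives the claim. □

The restarts divide the run into *passes*. Each pass begins with $S=(Q)$ and ends if $S$ becomes empty. A pass may extend over many outer iterations.

**Lemma 2.**

*(a) Let $u\in\Omega$. A pass cannot end if $u\in P_k$ and $L_k(u)\le t$ hold at every discarding test made in that pass.*

*(b) Under Rule A or Rule B, every call to Algorithm 2.2 terminates.*

*(c) If an infinite run has $J<\infty$ passes, then*
$$N_\delta\le2J(2D/\delta)^n\qquad\text{for all }\delta\in(0,D].$$
*In particular, $\{x^k\}$ converges.*

*Proof.* (a) A box containing $u$ satisfies $\beta_k(B)\le t$. When it is removed, it is replaced by its children, and one of them contains $u$.

(b) Fix $k$ and consider the part of one pass that lies in call $k$. There $t$ and $\sigma$ are constant. By Assumption 2, each sufficiently deep box is either discarded or ends the call. Since $S$ is finite, this part of the pass is finite.

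Now apply (a) to a minimizer of $L_k$ on $\Omega\cap P_k$. A pass that begins during call $k$ with $t\ge\ell_k$ cannot end during that call. Under Rule A we always have $t\ge\ell_k$. Under Rule B this holds after finitely many restarts.

(c) Let $d\ge0$ be the least integer with $2^{-d}D\le\delta$, so that $2^d\le2D/\delta$. Label each box of depth less than $d$ by itself, and every other box by its ancestor of depth $d$ (itself, if its depth is $d$). There are $\sum_{i=0}^d2^{ni}\le2\cdot2^{nd}$ labels.

Within a pass, each box is removed at most once. Since children enter at the front of $S$, boxes with the same label are removed consecutively. A label of depth less than $d$ produces at most one iterate in the pass. A label of depth $d$ produces iterates that all lie in one box of diameter at most $\delta$.

Thus $\{x^k\}$ consists of at most $2J2^{nd}$ consecutive blocks, each of diameter at most $\delta$. Every δ-oscillation crosses a boundary between blocks, and successive oscillations cross different boundaries. □

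**Theorem 1.** *Let $\varepsilon>0$, let (1) be feasible, and let Assumptions 1 and 2 hold. Then Algorithm 2.1 with Rule A is well defined and satisfies (4) with $\varepsilon_k=\varepsilon$. The whole sequence $\{x^k\}$ converges to an ε-global minimizer.*

*Proof.* The first statement follows from Lemma 2(b) and Remark 1. Since $L_k(x^k)\le f^*+\varepsilon$, Lemma 1 shows that all limit points are ε-global minimizers. By Lemma 2(c), it remains to prove that there are finitely many passes.

Suppose that there are infinitely many. Let $t_k$ and $\sigma_k$ be the level and slack when $x^k$ is accepted. Then $\sigma_k\to0$, and Lemma 1 gives
$$\liminf t_k\ge\liminf\big(L_k(x^k)-\sigma_k\big)\ge f^*.$$
The numbers $t_k$ are multiples of $\varepsilon/4$, and the largest such multiple strictly below $f^*$ is at a positive distance from $f^*$. Hence there is $k_0$ such that
$$t_k\ge f^*\ge L_k(z)\qquad\text{for all }k\ge k_0.$$
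By Lemma 2(a) with $u=z$, a pass that begins after iteration $k_0$ never ends. This is a contradiction. □

Rule B gives explicit control of the number of passes.

**Theorem 2.** *Let $\varepsilon>0$, let Assumptions 1 and 2 hold, and use Algorithm 2.1 with Rule B. If (1) is infeasible, the level tends to infinity. If (1) is feasible, the level is eventually equal to a constant $T\le\lceil f^*\rceil_\varepsilon$, and $\{x^k\}$ converges to a feasible point $x^*$ with*
$$f(x^*)\le T+\varepsilon/2\le f^*+\varepsilon. \tag{6}$$
*In that case, for all $\delta\in(0,D]$,*
$$N_\delta\le4\Big(1+\frac{f^*-b}{\varepsilon}\Big)\Big(\frac{2D}\delta\Big)^n. \tag{7}$$

*Proof.* Every accepted point satisfies $L_k(x^k)\le t+\varepsilon/2$. The infeasible case therefore follows from Lemma 1(b).

In the feasible case, the level starts at $\lceil b\rceil_\varepsilon\le\lceil f^*\rceil_\varepsilon$. By Lemma 2(a) with $u=z$, a pass with level $\lceil f^*\rceil_\varepsilon$ never ends. So the final level $T$ exists and is at most $\lceil f^*\rceil_\varepsilon$. The number of passes is at most
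$$1+\frac{\lceil f^*\rceil_\varepsilon-\lceil b\rceil_\varepsilon}{\varepsilon/2}\le2+\frac{2(f^*-b)}\varepsilon.$$
Lemma 2(c) gives (7) and convergence, and Lemma 1(a) gives (6). □

The right-hand side of (7) involves neither the multipliers and penalties nor any modulus of continuity.

Section 5 will show that convergence cannot be guaranteed for $\varepsilon=0$ on all $C^\infty$ problems. On analytic problems it can, with the following rule.

**Rule C.** At the beginning of call $k$, choose $t\in[\ell_k+1/k,\ell_k+2/k]$ and set $\sigma=1/k$. Restarts change neither number. Step 2 of Algorithm 2.1 is replaced by $\rho_{k+1}=\gamma\rho_k$.

**Theorem 3.** *Let (1) be feasible and let Assumptions 1 and 2 hold. Suppose that $\Omega$ and the restrictions of $f,h,g$ to $\Omega$ are subanalytic, as happens when $\Omega$ is a polytope and the data are real analytic near it. Then the sequence generated with Rule C converges to a global minimizer.*

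*Proof.* Since $t\ge\ell_k$, the proof of Lemma 2(b) applies. Since $L_k(x^k)\le f^*+3/k$, Lemma 1 shows that all limit points are global minimizers.

We use the Łojasiewicz inequality [3, Theorem 6.4]: if $\phi_1,\phi_2$ are continuous subanalytic functions on a compact subanalytic set and $\phi_1$ vanishes wherever $\phi_2$ does, then $|\phi_1|\le C|\phi_2|^\theta$ for some $C,\theta>0$. It gives $(f^*-f)_+\le C\psi^\theta$ on $\Omega$.

Let $u^k$ minimize $L_k$ on $\Omega\cap P_k$, and put $w_k=\|W_k(u^k)\|$. Inequality (5), applied at $u^k$, and $\ell_k\le f^*$ imply $w_k=O(\rho_k^{-1/2})$. By (3),
$$\ell_k\ge f(u^k)-Yw_k\ge f^*-Cw_k^\theta-Yw_k.$$
So $f^*-\ell_k$ tends to zero at least geometrically, and $t\ge\ell_k+1/k\ge f^*$ for all large $k$. Lemma 2(a) shows that there are finitely many passes, and Lemma 2(c) completes the proof. □

## 4 Global optimization on unbounded sets

Now let $\Omega$ be closed and unbounded. Subproblems posed on $\Omega$ may be unbounded below for every choice of parameters. An example is the minimization of $-x^4$ subject to $x=0$, with $\Omega=\mathbb R$. Expanding boxes make the subproblems solvable, but their solutions may escape to infinity.

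Let $Q_1,Q_2,\dots$ be the closed unit cubes of the integer lattice that meet $\Omega$, in any order. Put $R_j=\max_{x\in Q_j}\|x\|$, so that $R_j\to\infty$. Let $v_j\in\mathbb R\cup\{+\infty\}$ be the optimal value of (1) on $\Omega\cap Q_j$. Then $f^*=\inf_jv_j$.

*Copy $j$* is Algorithm 2.1 with Rule B and $P_k=\mathbb R^n$, applied on $\Omega\cap Q_j$. Its current level is denoted by $t_j$. Its initial bound $b_j$ comes from one subproblem with zero multipliers:
$$b_j\le\min_{x\in\Omega\cap Q_j}\big[f(x)+e^{R_j}\psi(x)^2\big]\le b_j+1/j. \tag{8}$$
Clearly $b_j\le v_j$.

**Algorithm 4.1**

For $r=1,2,\dots$, perform the following steps.

**Step 1.** Start copy $r$ and set its counter $c_r$ to zero.

**Step 2.** Execute one outer iteration of each of the copies $1,\dots,r$.

**Step 3.** For $j=1,\dots,r$, check whether
$$t_j<t_i\ \text{ for all } i<j,\qquad t_j\le t_i\ \text{ for all } i \text{ with } j<i\le j+c_j. \tag{9}$$
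If so, *report* the current iterate of copy $j$ and increase $c_j$ by one.

When (9) is checked we have $c_j\le r-j$, so the test involves only copies that have been started. The output of the algorithm is the sequence of reported points.

**Theorem 4.** *Let $\varepsilon>0$, let $f^*$ be finite, and let Assumption 2 hold on each cube. Then Algorithm 4.1 reports an infinite sequence with exactly one limit point, and this point is an ε-global minimizer.*

*The whole reported sequence converges if, in addition, (1) has a global minimizer and one of the following conditions holds:*

*(i) the duality gap is zero, that is, $\sup_{\rho,y}\inf_{x\in\Omega}L_\rho(x,y)=f^*$;*

*(ii) $\Omega,f,h,g$ are semialgebraic.*

*Proof.* By Theorem 2, each $t_j$ increases to a limit $T_j$. If $v_j=\infty$, then $T_j=\infty$. Otherwise the limit is reached in finitely many steps, and
$$v_j-\varepsilon/2\le T_j\le\lceil v_j\rceil_\varepsilon.$$
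The finite $T_j$ are multiples of $\varepsilon/2$ bounded below by $f^*-\varepsilon/2$. Hence $T=\min_jT_j$ exists, and $T\le f^*+\varepsilon/2$.

Let $s$ be the least index with $T_s=T$. By (6), copy $s$ converges to a feasible point $x^*$ with
$$f(x^*)\le T+\varepsilon/2\le f^*+\varepsilon.$$

Copy $s$ reports infinitely often. Indeed, if $c_s$ were eventually constant, its test would involve a fixed finite set of copies. We have $T_i>T$ for $i<s$ and $T_i\ge T$ for $i>s$. So the test would eventually hold, and $c_s$ would increase.

No other copy reports infinitely often. Suppose that copy $j\ne s$ does. Then $c_j\to\infty$, so its test eventually includes $i=s$. If $j<s$, (9) gives $T_j\le T$. If $j>s$, it gives $T_j\le T-\varepsilon/2$. Both conclusions contradict the choice of $s$.

A bounded set meets finitely many cubes. Therefore it contains only finitely many terms reported by copies other than $s$. This proves that $x^*$ is the only limit point.

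For the second part, we first show that
$$\liminf_{j\to\infty} b_j\ge f^*. \tag{10}$$
Fix $\eta>0$. Under (i), choose $\rho$ and $y$ with $L_\rho(\cdot,y)\ge f^*-\eta$ on $\Omega$. By (3) and $\|y\|\psi\le\eta+\|y\|^2\psi^2/(4\eta)$,
$$f+\Big(\frac\rho2+\frac{\|y\|^2}{4\eta}\Big)\psi^2\ge f^*-2\eta\quad\text{on }\Omega.$$
So the minimum in (8) is at least $f^*-2\eta$ for large $j$.

Under (ii), the set $E=\{x\in\Omega:f(x)\le f^*-\eta\}$ is closed and semialgebraic, and $\psi>0$ on $E$. A continuous semialgebraic function on a closed semialgebraic set is bounded by $C(1+\|x\|^2)^q$ for some $C$ and $q$ [8, Proposition 2.6.2]. Apply this to $(f^*-f)/\psi^2$ on $E$. For large $j$ we obtain $f+e^{R_j}\psi^2\ge f^*$ on $E\cap Q_j$. On $\Omega\setminus E$ we have $f>f^*-\eta$. Thus (10) holds in both cases.

Since the minimum of (1) is attained, $T\le\lceil f^*\rceil_\varepsilon$. By (10), every sufficiently large $j>s$ satisfies $b_j>\lceil f^*\rceil_\varepsilon-\varepsilon/2$. For such $j$, at all times,
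$$t_j\ge\lceil f^*\rceil_\varepsilon\ge T\ge t_s,$$
so copy $j$ never reports. Hence all but finitely many reported points come from copy $s$, and the sequence converges to $x^*$. □

For $\varepsilon=0$ we modify Algorithm 4.1 in two places. First, copy $j$ runs the method of [5] on $\Omega\cap Q_j$, with $P_k=\mathbb R^n$ and $\varepsilon_k=1/k$ in (4). Define $a_j=L_k(x^k)-2/k$ at the current iteration $k$ of that copy. Let $\bar a_j$ be the value of $a_j$ at its latest report, with $\bar a_j=-\infty$ before the first report. Second, replace (9) by
$$a_i\ge\bar a_j\qquad\text{for all }i\le j+c_j. \tag{11}$$

**Theorem 5.** *If (1) has a global minimizer, the sequence reported by the modified algorithm has a limit point, and all its limit points are global minimizers.*

*Proof.* By (4) and Lemma 1, we always have $a_j<v_j$, and $a_j\to v_j$ as the algorithm proceeds.

Suppose that $v_j=f^*$ and that copy $j$ reports finitely often. Then $c_j$ and $\bar a_j<f^*$ are eventually constant. Since $a_i\to v_i\ge f^*$ for each $i$, test (11) eventually holds, a contradiction.

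Conversely, suppose that copy $j$ reports infinitely often. Then $c_j\to\infty$ and $\bar a_j\to v_j$. Passing to the limit in (11) gives $v_i\ge v_j$ for every $i$, so $v_j=f^*$.

Thus the copies that report infinitely often are exactly those whose cubes contain a global minimizer. There is at least one, so a limit point exists. Since bounded sets meet finitely many cubes, every limit point of the output is a limit point of one of these copies. By Lemma 1, it is a global minimizer. □

## 5 Sharpness of the results

In this section $m=1$, $p=0$, and $f,h$ are of class $C^\infty$.

A *subproblem method* knows $\Omega$ and performs an infinite sequence of steps. At each step it chooses $\rho>0$, $\lambda\in\mathbb R$ and a compact set $P$ that meets $\Omega$. It receives an exact global minimizer of
$$f+\lambda h+\frac\rho2h^2\quad\text{on }\Omega\cap P,$$
together with the values and all derivatives of $f$ and $h$ at that point. It may then output finitely many points. All choices and outputs are deterministic functions of the answers received so far.

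Taking a singleton for $P$ gives an ordinary evaluation. The model includes the algorithms above when $P_k=\mathbb R^n$ and bounds are obtained by solving subproblems. It places no restriction on multipliers or penalties.

Call a method *ε-reliable* on a class of problems if, on each problem of the class that has a global minimizer, and for all valid answers, it outputs an infinite sequence whose limit points are ε-global minimizers. This is the guarantee proved in [5]. Each part of the next theorem asserts the existence of a problem in the class that has a global minimizer, together with a valid sequence of answers.

**Theorem 6.**

*(a) Let $\Omega=[0,1]^n$. Every method that is 0-reliable on $C^\infty$ problems outputs, on one of them, a sequence with two distinct limit points.*

*(b) Let $\Omega=[0,1]^n$, $\Delta\ge3\varepsilon>0$ and $0<\delta\le1/4$. Every method that is ε-reliable on $C^\infty$ problems with $-\Delta\le f\le0$ outputs, on one of them, a sequence with*
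$$N_\delta\ge\frac{\Delta}{12\varepsilon}\,(4\delta)^{-n}.$$

*(c) Let $\Omega=\mathbb R^n$ and $\varepsilon\ge0$. Every method that is ε-reliable on $C^\infty$ problems outputs an unbounded sequence on one of them.*

Part (b) matches (7), with $b=-\Delta$, up to a factor that depends only on $n$.

The three parts use one construction. Fix a smooth function with values in $[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. For a closed ball $U$, let $\omega_U$ be the corresponding translated and rescaled function. Let $\frac12U$ be the concentric ball of half the radius.

**Lemma 3.** *Let $U_1,U_2,\dots\subset\Omega$ be a finite or infinite family of disjoint closed balls. Let $a_i\ge\theta_i>0$, and suppose that $\sum_ia_i\omega_{U_i}$ is smooth. Initially all indices are active. After each output of a given subproblem method, we may permanently deactivate any indices, by any rule based on the outputs so far.*

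*The queries can be answered so that all answers are valid for a single $C^\infty$ problem with $-\sup_ia_i\le f\le0$. The feasible set of this problem consists of:*

- *a nonempty set on which $f=0$;*
- *for each index $i$ that remains active forever, one point $z_i$ in the interior of $U_i$, with $-a_i\le f(z_i)\le-a_i+\theta_i$.*

*Proof.* We construct nested closed balls $U_{i,k}$, starting from $U_{i,0}=U_i$ and dividing the radius by 8 at each step. Write $\omega_{i,k}=\omega_{U_{i,k}}$. The norms of these functions depend only on the radii. So we can fix in advance numbers $\kappa_{i,k}>0$, $k\ge1$, with
$$\sum_k\kappa_{i,k}\le\theta_i,\qquad\kappa_{i,k}\|\omega_{i,k}\|_{C^{i+k}}\le2^{-i-k}. \tag{12}$$

When query $k$ arrives, let $\Lambda_k\ge1$ be an upper bound for $|\lambda|+\rho$ over the first $k$ queries. For each active $i$, choose $\eta_{i,k}$ with $0<\eta_{i,k}\le\kappa_{i,k}/\Lambda_k$, and with $\eta_{i,k}<\eta_{i,k-1}$ if $k>1$. Define
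$$f_1=-\sum_ia_i\omega_{i,0},\qquad h_1=\sum_i\eta_{i,1}\omega_{i,0},$$
and, for $k>1$,
$$f_k=f_{k-1}+\sum_{i\text{ active}}\kappa_{i,k-1}\omega_{i,k-1},\qquad h_k=h_{k-1}-\sum_{i\text{ active}}(\eta_{i,k-1}-\eta_{i,k})\,\omega_{i,k-1}.$$
Answer the query exactly for $(f_k,h_k)$, and let $u^k$ be the returned point. For each active $i$, choose $U_{i,k}\subset\frac12U_{i,k-1}$ with $u^k\notin U_{i,k}$. This is possible because $\frac12U_{i,k-1}$ contains two disjoint closed balls of the required radius.

By induction, $h_k=\eta_{i,k}$ on $\frac12U_{i,k-1}$ for active $i$. Also $0\le h_k\le1$, and $h_k$ has the same zeros as $h_1$. By (12), $f_k$ and $h_k$ converge uniformly, with all derivatives, to smooth functions $f$ and $h$.

We check that answer $l$ is valid for $(f,h)$. For $k\ge l$, the change from stage $k$ to stage $k+1$ is a sum of terms supported in the balls $U_{i,k}$, none of which contains $u^l$. So values and derivatives at $u^l$ are preserved.

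On $U_{i,k}$, the change lowers $h_k$ by at most $\eta_{i,k}\omega_{i,k}$. For the parameters of query $l$, the function $s\mapsto\lambda s+\rho s^2/2$ is $\Lambda_k$-Lipschitz on $[0,1]$. Hence the constraint terms of that subproblem decrease by at most $\kappa_{i,k}\omega_{i,k}$, which is exactly the increase in $f_k$. The objective of subproblem $l$ therefore decreases nowhere and is unchanged at $u^l$. So $u^l$ remains a global minimizer of it.

All changes occur in the balls $\frac12U_i$, where $f_1=-a_i$, and they add at most $\theta_i$ there. This gives the bounds on $f$.

Finally, we identify the zeros of $h$. On the zero set of $h_1$, which contains the boundary of $U_1$, we have $f=h=0$. If $i$ remains active, the balls $U_{i,k}$ shrink to a point $z_i\in\frac12U_i$, and $h(z_i)=\lim_k\eta_{i,k}=0$. Any other point is affected by finitely many changes, so $h>0$ there. □

*Proof of Theorem 6.* (a) Take two disjoint closed cubes in $\Omega$. Place the balls $U_i$ with odd $i$ in the first and those with even $i$ in the second. Choose $a_i$ strictly decreasing to zero, fast enough that $\sum_i a_i\omega_{U_i}$ is smooth. Put $\theta_i=(a_i-a_{i+1})/2$. Deactivate the least active index $i$ when an output falls in $U_i$.

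Suppose that some $i$ is the least active index from some time on. Then $z_i$ is the unique global minimizer of the problem given by Lemma 3. By reliability and compactness, the outputs in $\Omega$ can accumulate only at $z_i$. Here, and in (b), outputs are understood to be points of $\Omega$, as are all iterates in this paper. So a later output falls in $U_i$, and $i$ is deactivated, a contradiction.

Hence all indices are deactivated. The resulting problem has a global minimizer, and the outputs visit both cubes infinitely often.

(b) Put $q=\lfloor1/(2\delta)\rfloor\ge2$, $K=q^n$ and $G=\lfloor\Delta/(3\varepsilon)\rfloor$. The $K$ cubes
$$2\delta\nu+[0,\delta/2]^n,\qquad\nu\in\{0,\dots,q-1\}^n,$$
lie in $\Omega$, at mutual distances greater than $\delta$. In each cube place $G$ disjoint balls, with $a_i=3\varepsilon,6\varepsilon,\dots,3G\varepsilon$ and $\theta_i=\varepsilon$. Deactivate $i$ when an output falls in $U_i$ and $a_i$ is largest among the active indices.

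Suppose that some indices remain active forever, and let $a$ be their largest value of $a_i$. Then $f^*\le-a+\varepsilon$. Every feasible point other than the $z_i$ with $a_i=a$ has $f\ge-a+3\varepsilon$. So only these $z_i$ can be ε-global minimizers. One of them is a limit point of the outputs, which causes a further deactivation, a contradiction.

Hence all indices are deactivated, in $G$ successive groups. Each group requires outputs in $K$ different cubes. Therefore
$$N_\delta\ge G(K-1)\ge\frac{\Delta}{6\varepsilon}\cdot\frac12(4\delta)^{-n}.$$

(c) Take disjoint unit balls $U_i$ tending to infinity. Put $a_i=\varepsilon+1+1/i$ and $\theta_i=(a_i-a_{i+1})/2$. When an output falls in $U_i$ with $i$ active, deactivate all indices up to $i$.

If this happens infinitely often, the output is unbounded. In that case $f=0$ on the nonempty feasible set, so a global minimizer exists.

Otherwise, let $i_0$ be the least index that remains active. Then $z_{i_0}$ is a global minimizer and $f^*<-\varepsilon$. So every ε-global minimizer is one of the points $z_i$ with $i\ge i_0$. None of these is a limit point of the outputs, since that would cause another deactivation. By reliability, the output has no limit point, and so it is unbounded. □

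## 6 Final remarks

For $\varepsilon>0$, the freedom left by test (4) is enough to make the method of [5] converge on every feasible continuous problem with a compact lower-level set. The main ingredient is that the list of unexplored boxes survives the multiplier and penalty updates. Without compactness, a finite optimal value suffices for a sequence with exactly one limit point.

The results concern the behavior of the iterates, and we make no claim about running time. In particular, (7) limits how often the sequence moves by more than $\delta$, but does not say when the last such move occurs. Theorem 6 applies to deterministic methods in the stated oracle model, and does not cover methods that inspect formulas for the data. A numerical comparison between the resumed search and the restarted αBB search of [5] remains to be done.

## References

[1] C. S. Adjiman, S. Dallwig, C. A. Floudas and A. Neumaier, A global optimization method, αBB, for general twice-differentiable constrained NLPs – I. Theoretical advances, *Computers & Chemical Engineering* 22, pp. 1137–1158, 1998.

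[2] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt, On Augmented Lagrangian methods with general lower-level constraints, *SIAM Journal on Optimization* 18, pp. 1286–1309, 2007.

[3] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publications Mathématiques de l'IHÉS* 67, pp. 5–42, 1988.

[4] E. G. Birgin, A. De Marchi and P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697, 2026.

[5] E. G. Birgin, C. A. Floudas and J. M. Martínez, Global minimization using an Augmented Lagrangian method with variable lower-level constraints, *Mathematical Programming* 125, pp. 139–162, 2010.

[6] E. G. Birgin and J. M. Martínez, *Practical Augmented Lagrangian Methods for Constrained Optimization*, SIAM, Philadelphia, 2014.

[7] E. G. Birgin, J. M. Martínez and L. F. Prudente, Augmented Lagrangians with possible infeasibility and finite termination for global nonlinear programming, *Journal of Global Optimization* 58, pp. 207–242, 2014.

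[8] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[9] J. Bolte, S. Sabach and M. Teboulle, Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence, *Mathematics of Operations Research* 43, pp. 1210–1232, 2018.

[10] M. V. Dolgopolik, Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974, 2024.

[11] D. Fernández and M. V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, *SIAM Journal on Optimization* 22, pp. 384–407, 2012.

[12] M. R. Hestenes, Multiplier and gradient methods, *Journal of Optimization Theory and Applications* 4, pp. 303–320, 1969.

[13] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd edition, Springer, Berlin, 1996.

[14] R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM Journal on Control* 12, pp. 268–285, 1974.

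[15] U. Kohlenbach and P. Safarik, Fluctuations, effective learnability and metastability in analysis, *Annals of Pure and Applied Logic* 165, pp. 266–304, 2014.

[16] H. Z. Luo, X. L. Sun and D. Li, On the convergence of augmented Lagrangian methods for constrained global optimization, *SIAM Journal on Optimization* 18, pp. 1209–1230, 2007.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] R. I. Soare, *Turing Computability: Theory and Applications*, Springer, Berlin, 2016.

[19] C.-Y. Wang and D. Li, Unified theory of augmented Lagrangian methods for constrained global optimization, *Journal of Global Optimization* 44, pp. 433–458, 2009.
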